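\documentclass[reqno]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}
\usepackage[a4paper, left=3cm, right=3cm, top=4cm, bottom=4cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cU}{\mathcal U}
\newcommand{\cX}{\mathcal X}
\newcommand{\dist}{\operatorname{dist}}
\allowdisplaybreaks

\begin{document}
\title[Exact controllability of fractional stochastic systems]{A criterion for exact controllability of non-autonomous fractional stochastic neutral equations with Lipschitz coefficients and infinite delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{93B05, 26A33, 34K35, 34K40, 60H20.}
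\keywords{Non-autonomous, Caputo derivative, exact controllability, neutral equation, critical exponent, Hautus test.}

\begin{abstract}
We study a non-autonomous parabolic stochastic neutral equation of Caputo order $\frac12<\gamma\le1$ with infinite delay in a Hilbert space. The control is adapted, acts in the drift, and is $L^p$ in time. The nonlinearities are Lipschitz, and the neutral term is contractive in the recent past. We prove that every square integrable random target can be reached if the deterministic linear part is controllable on all terminal intervals with uniformly bounded controls and trajectories. Under a non-atomicity condition on the neutral term, the converse also holds. No compactness is assumed, and the drift and the noise need not be small. Under these assumptions, exact controllability always fails for $p\gamma>1$, in particular for $p=2$. For $\gamma<1$ and $p\gamma\le1$ it holds for every control operator with dense range. Tests of Hautus type give the exact range of $p$ for a heat equation controlled from a family of sets of small measure.
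\end{abstract}

\maketitle

\section{\textbf{Introduction}}
Fractional derivatives describe evolution with memory, and stochastic forcing accounts for the fluctuations that a deterministic model leaves out. We refer to \cite{KST} and \cite{DZ} for these two subjects. When noise is present, the state at the final time is a random variable. Exact controllability then asks that every square integrable random variable be reached by a control which does not anticipate the noise.

For equations of integer order, Peng \cite{Pe} showed in 1994 that this is impossible with $L^2$ controls acting only in the drift. In 2012, L\"u, Yong and Zhang \cite{LYZ} proved that every such random variable is the time integral of an adapted process that is $L^1$ in time, and that $L^1$ cannot be replaced by $L^p$ with $p>1$. In 2017, Wang, Yang, Yong and Yu \cite{WYYY} deduced exact controllability of finite-dimensional linear equations with random coefficients and a uniformly surjective control matrix. In 2026, L\"u and Wang classified finite-dimensional linear systems with constant coefficients and $L^2$ controls \cite{LW1}. They also transferred controllability from deterministic to stochastic linear evolution equations, by means of a second control in the diffusion \cite{LW2}.

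For deterministic equations in infinite dimensions, compactness is a familiar obstacle to exact controllability. See Triggiani \cite{Tr}, and Pierri, O'Regan and Prokopczyk \cite{POP} for a discussion that includes fractional problems. The usual argument removes a short terminal interval from the control integral and needs the removed part to be small in operator norm. For order $\gamma$ and $L^p$ controls with $p\gamma\le1$, this estimate is not available.

In 2024, Khatoon, Raheem and Afreen \cite{KRA} considered, on the basis of El-Borai's fundamental solution \cite{EB}, the non-autonomous system
\begin{equation}\label{sys}
\left\{\begin{aligned}
&{}^CD^{\gamma}\big[\vartheta(t)-f(t,\vartheta_t)\big]+A(t)\big[\vartheta(t)-f(t,\vartheta_t)\big]\\
&\hspace{2cm}=Bu(t)+g(t,\vartheta_t)+h(t,\vartheta_t)\frac{dw(t)}{dt},\qquad t\in J=[0,\ell],\\
&\vartheta_0=\varphi .
\end{aligned}\right.
\end{equation}
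Here $\vartheta_t(s)=\vartheta(t+s)$ for $s\le0$. Their nonlinearities $g(t,\vartheta_t,\vartheta(t))$ and $h(t,\vartheta(t))$ are special cases of those in \eqref{sys}. Their Theorem 3.2 asserts exact controllability with $L^2$ controls. It assumes that the linear input operator is invertible, that the nonlinearities satisfy Lipschitz, growth and noncompactness bounds, and that two smallness inequalities hold.

We replace this sufficient condition by a necessary and sufficient one, for every exponent $1\le p<\infty$ and every bounded $B$. The control class has to change, because the invertibility hypothesis of \cite{KRA} is never met by adapted $L^2$ controls (Remark \ref{void}). Let $\frac12<\gamma\le1$. We assume that $f,g,h$ are Lipschitz and that $f$ is contractive in the recent past. For the negative statements we also assume that $f(\ell,\cdot)$ is non-atomic just before the present time. These are conditions (C1)--(C3) below. The results are as follows.
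\begin{itemize}
\item[(a)] System \eqref{sys} is exactly controllable with $L^p$ controls if and only if its deterministic linear part satisfies condition $(D_p)$ of Section 3. For $p>1$ the cost can then be made arbitrarily small (Theorem \ref{main}).
\item[(b)] If $A(\cdot)$ has H\"older exponent $\beta$ and $\gamma+\beta>1/p$, then $(D_p)$ has a sufficient test and a necessary test that involve only $A(\ell)$ and $B$ (Theorem \ref{hautus}).
\item[(c)] Controllability fails if $p\gamma>1$. For $\gamma=p=1$ it is equivalent to surjectivity of $B$. For $\gamma<1$ and $p\gamma\le1$ it holds whenever $B$ has dense range, even if $B$ is compact (Corollary \ref{cor}).
\end{itemize}

The closest earlier results are those of \cite{LYZ,WYYY}, which concern linear equations of order one. From \cite{LYZ} we take the idea of approximating the target by random variables known before time $\ell$ and acting on short terminal intervals. Our successive corrections are of the type used by Graves \cite{Gr}, and the tests in (b) are modelled on the Hautus test \cite{RW}. The step that allows large nonlinearities and any neutral contraction constant below one is Lemma \ref{straight}. It averages controls acting on separated time scales, so that the trajectory stays close to a line segment.

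Section 2 collects the definitions and the kernel estimates. Section 3 proves (a)--(c). Section 4 finds the exact range of $p$ for a fractional heat equation, and Section 5 concludes.

\section{\textbf{Preliminaries and Assumptions}}
Throughout, $X\ne\{0\}$, $Y$ and $U$ are real separable Hilbert spaces and $B\in L(U,X)$. We fix $\frac12<\gamma\le1$ and $1\le p<\infty$, and $q$ is the exponent conjugate to $p$. The letter $C$ denotes constants, and $I^\gamma$ is the Riemann--Liouville integral.

Let $(\Omega,\Upsilon,P)$ be a complete probability space with a normal filtration $(\Upsilon_t)$. Let $w$ be a $Y$-valued $Q$-Wiener process for this filtration, with $Q\ne0$, and let $L_2^0$ be the space of Hilbert--Schmidt operators from $Q^{1/2}Y$ to $X$. We assume that $\Upsilon_\ell$ is generated by $\bigcup_{t<\ell}\Upsilon_t$, as is true for the augmented filtration of $w$. We write $\|\cdot\|_2$ for the norm of $L^2(\Omega)$ and use three spaces:
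\begin{itemize}
\item $\cX=L^2(\Omega,\Upsilon_\ell;X)$ is the space of targets.
\item $\cZ$ consists of the adapted $X$-valued processes on $J$ with continuous paths and $\|z\|_\cZ^2=E\sup_J\|z\|^2<\infty$.
\item $\cU_p$ consists of the progressively measurable $U$-valued processes with $\|u\|_{\cU_p}^2=E\|u\|_{L^p(J;U)}^2<\infty$.
\end{itemize}

The phase space $(\wp,\|\cdot\|_\wp)$ is a complete seminormed space of functions $(-\infty,0]\to X$, in the sense of Hale and Kato \cite{HK}. By a \emph{path} we mean a function $x:(-\infty,\ell]\to X$ that is continuous on $J$ and has $x_0\in\wp$. Every path is required to satisfy:
\begin{itemize}
\item[(A1)] $x_t\in\wp$ for $t\in J$, and $t\mapsto x_t$ is continuous.
\item[(A2)] $\|x(t)\|\le K_1\|x_t\|_\wp$ and $\|x_t\|_\wp\le K_2\sup_{[0,t]}\|x\|+K_3\|x_0\|_\wp$, with fixed constants $K_i$.
\end{itemize}
The operators $A(t)$ are closed and have a common dense domain $D$. For all $r,s,t\in J$ and some $\beta\in(0,1]$ we assume:
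\begin{itemize}
\item[(B1)] $\|(\lambda+A(t))^{-1}\|\le C/(1+|\lambda|)$ for $\operatorname{Re}\lambda\ge0$, in the complexification of $X$.
\item[(B2)] $\|[A(t)-A(s)]A(r)^{-1}\|\le C|t-s|^\beta$.
\end{itemize}
Conditions (A1), (A2), (B1) and (B2) are in force in the whole paper.

By a Neumann series, (B1) extends to a sector $|\arg\lambda|\le\theta_0$ with $\frac\pi2<\theta_0<\pi$. Let $\Gamma_r$ be the upward oriented contour formed by the arc $|\lambda|=1/r$ of this sector and the two rays $\arg\lambda=\pm\theta_0$, $|\lambda|\ge1/r$. Put
\begin{equation}\label{psi}
\varPsi(r,s)=\frac1{2\pi i}\int_{\Gamma_r}e^{\lambda r}(\lambda^\gamma+A(s))^{-1}d\lambda,\qquad r>0.
\end{equation}
The Laplace transform of $\varPsi(\cdot,s)$ is $(\lambda^\gamma+A(s))^{-1}$, so this is the operator of \cite{EB,KRA}. Following \cite{EB}, let
\begin{gather*}
\varPhi_1(t,s)=[A(s)-A(t)]\varPsi(t-s,s),\qquad \varPhi_{k+1}(t,s)=\int_s^t\varPhi_k(t,\varrho)\varPhi_1(\varrho,s)\,d\varrho,\\
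\varPhi=\sum_{k\ge1}\varPhi_k,\qquad K(t,s)=\varPsi(t-s,s)+\int_s^t\varPsi(t-\varrho,\varrho)\varPhi(\varrho,s)\,d\varrho .
\end{gather*}
In \cite{KRA}, $\varPhi_1$ has the opposite sign. Our proofs apply to either choice. We abbreviate $A=A(\ell)$ and $\varPsi(r)=\varPsi(r,\ell)$.

\begin{lemma}\label{kernel}
For $0\le s<t\le t'\le\ell$ and $0<a<\gamma$,
\begin{align}
\|K(t,s)\|&\le C(t-s)^{\gamma-1},\label{k1}\\
\|K(t,s)-\varPsi(t-s)\|&\le C(\ell-s)^\beta(t-s)^{\gamma-1},\label{k2}\\
\|K(t',s)-K(t,s)\|&\le C_a(t'-t)^a(t-s)^{\gamma-1-a}.\label{k3}
\end{align}
Moreover,
\begin{equation}\label{k4}
\Gamma(\gamma)(\ell-s)^{1-\gamma}K(\ell,s)x\to x\quad\text{as }s\uparrow\ell,\qquad x\in X.
\end{equation}
\end{lemma}
\begin{proof}
Formula \eqref{psi}, the resolvent identity and (B2) give, for all $r>0$,
\begin{gather*}
\|\varPsi(r,s)\|\le Cr^{\gamma-1},\qquad \|\partial_r\varPsi(r,s)\|\le Cr^{\gamma-2},\qquad \|A(s)\varPsi(r,s)\|\le Cr^{-1},\\
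\|\varPsi(r,s)-\varPsi(r)\|\le C(\ell-s)^\beta r^{\gamma-1}.
\end{gather*}
By induction, $\|\varPhi_k(t,s)\|\le C^k(t-s)^{k\beta-1}/\Gamma(k\beta)$. Hence $\|\varPhi(t,s)\|\le C(t-s)^{\beta-1}$, and \eqref{k1} and \eqref{k2} follow.

The first two bounds on $\varPsi$ imply $\|\varPsi(r',s)-\varPsi(r,s)\|\le C(r'-r)^ar^{\gamma-1-a}$ for $r'\ge r$. This controls all terms in \eqref{k3} except the integral over $t<\varrho<t'$. There we have $(\varrho-s)^{\beta-1}\le\ell^\beta(\varrho-t)^{a-\gamma}(t-s)^{\gamma-1-a}$, and $\int_t^{t'}(t'-\varrho)^{\gamma-1}(\varrho-t)^{a-\gamma}d\varrho=C(t'-t)^a$. This proves \eqref{k3}.

Finally, substitute $\lambda=\mu/r$ in \eqref{psi}. Dominated convergence gives
\[
r^{1-\gamma}\varPsi(r)x\to\frac1{2\pi i}\int_{\Gamma_1}e^\mu\mu^{-\gamma}d\mu\;x=\frac{x}{\Gamma(\gamma)}\qquad(r\downarrow0).
\]
Together with \eqref{k2}, this proves \eqref{k4}.
\end{proof}

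By \eqref{k4}, $K(\ell,\cdot)x$ would not be square integrable for $x\ne0$ if $\gamma\le\frac12$. This is why an equation with noise requires $\gamma>\frac12$.

\begin{lemma}\label{conv}
Let $H$ be an adapted $L_2^0$-valued process with continuous paths on $[\tau,\tau']\subset J$, and put $H^*=\sup_{[\tau,\tau']}\|H\|$. Then $Z(t)=\int_\tau^tK(t,s)H(s)\,dw(s)$ has a continuous version, and
\[
\Big\|\sup_{[\tau,\tau']}\|Z\|\Big\|_2\le C(\tau'-\tau)^{\gamma-1/2}\|H^*\|_2 .
\]
\end{lemma}
\begin{proof}
Put $\epsilon=\tau'-\tau$, and fix $0<a<\gamma-\frac12$ and $n>1/a$. Note that $n>2$. Let $Z_R$ correspond to the radial retraction of $H$ onto the ball of radius $R$. The Burkholder--Davis--Gundy inequality, \eqref{k1} and \eqref{k3} give
\[
E\|Z_R(t')-Z_R(t)\|^n\le C\epsilon^{n(\gamma-1/2)}\big(|t'-t|/\epsilon\big)^{na}E(H^*\wedge R)^n .
\]
By Kolmogorov's criterion, $Z_R$ has a continuous version with $E\sup\|Z_R\|^n\le C\epsilon^{n(\gamma-1/2)}E(H^*\wedge R)^n$. Since $Z=Z_R$ on $\{H^*\le R\}$, the process $Z$ has a continuous version, and
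\[
P\big(\epsilon^{1/2-\gamma}\sup\|Z\|>R\big)\le P(H^*>R)+CR^{-n}E(H^*\wedge R)^n .
\]
Integration against $2R\,dR$ proves the estimate. This last step is Lenglart's domination argument \cite{Le}.
\end{proof}

Define
\[
(\cL u)(t)=\int_0^tK(t,s)Bu(s)\,ds .
\]
By \eqref{k1}, $\cL$ is bounded from $L^1(J;U)$ to $L^1(J;X)$.

\begin{definition}
A control $u\in\cU_p$ is \emph{admissible} if $\cL u$ agrees, almost surely for almost every $t$, with a process in $\cZ$ that vanishes at $t=0$. We then identify $\cL u$ with that process.
\end{definition}

The admissible controls form a Banach space with the norm $[u]=\|u\|_{\cU_p}+\|\cL u\|_\cZ$. Bounded controls are admissible by Lemma \ref{kernel}. If $p\gamma>1$ or $\gamma=1$, H\"older's inequality and density show that every $u\in\cU_p$ is admissible, and that its integral converges absolutely for every $t$.

An \emph{initial datum} is a history $\varphi\in L^2(\Omega,\Upsilon_0;\wp)$ together with a free term $\zeta\in L^2(\Omega,\Upsilon_0;C(J;X))$ such that $\zeta(0)=z_0:=\varphi(0)-f(0,\varphi)$. For $z_0\in L^2(\Omega;D)$, variation of constants gives $\zeta(t)=z_0-\int_0^tK(t,s)A(s)z_0\,ds$. In \cite{KRA}, $\varphi(0)$ replaces $z_0$ under the integral. We allow any $\zeta$, so both formulas are covered. Given a datum, we extend each $\vartheta\in\cZ$ with $\vartheta(0)=\varphi(0)$ by $\varphi$ to negative times, and set
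\[
(\cN\vartheta)(t)=\zeta(t)+f(t,\vartheta_t)+\int_0^tK(t,s)g(s,\vartheta_s)\,ds+\int_0^tK(t,s)h(s,\vartheta_s)\,dw(s).
\]

\begin{definition}
Such a process $\vartheta$ is a \emph{mild solution} of \eqref{sys} with control $u\in\cU_p$ if, almost surely,
\begin{equation}\label{mild}
\vartheta(t)=(\cN\vartheta)(t)+(\cL u)(t)\quad\text{for almost every }t\in J.
\end{equation}
A target $\xi\in\cX$ is \emph{reached} if $\vartheta(\ell)=\xi$ for some such pair $(\vartheta,u)$. The system is \emph{$L^p$-controllable} if every target is reached from every initial datum.
\end{definition}

\section{\textbf{Main Result}}
We use the following hypotheses on the nonlinear terms.
\begin{itemize}
\item[(C1)] The maps $f,g:J\times\wp\to X$ and $h:J\times\wp\to L_2^0$ are continuous, and Lipschitz in the second variable uniformly in $t$.
\item[(C2)] There are $\kappa\in[0,1)$ and $d>0$ such that
\[
\|f(t,x_t)-f(t,y_t)\|\le\kappa\sup_{[0,t]}\|x-y\|
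\]
for all $t\in J$ and all paths $x,y$ that agree on $(-\infty,\max\{t-d,0\}]$.
\item[(C3)] There is a function $\rho$ with $\rho(0+)=0$ such that
\[
\|f(\ell,x_\ell)-f(\ell,y_\ell)\|\le\rho(\epsilon)\sup_J\|x-y\|
\]
for all $\epsilon\in(0,\ell)$ and all paths $x,y$ that agree on $(-\infty,\ell-\epsilon]\cup\{\ell\}$.
\end{itemize}
Condition (C2) is the only smallness requirement, and it is what makes the equation well posed. It holds if $K_2$ times the Lipschitz constant of $f$ is less than one. It also holds, whatever that constant, if $f$ has a positive delay. Condition (C3) is a variant of the non-atomicity condition for neutral equations \cite{HV}. It holds if $\|f(\ell,x_\ell)-f(\ell,y_\ell)\|\le\int_J\|x-y\|\,d\mu$ for some finite measure $\mu$ whenever $x_0=y_0$. This includes discrete delays, distributed delays and dependence on $x(\ell)$.

Our criterion concerns only the deterministic linear equation.
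\begin{itemize}
\item[$(D_p)$] There is $M>0$ such that, for every $x\in X$ and $\tau\in(0,\ell)$, some deterministic admissible control $v$ vanishing on $[0,\tau]$ satisfies
\[
(\cL v)(\ell)=x,\qquad [v]=\|v\|_{L^p(J;U)}+\sup_J\|\cL v\|\le M\|x\| .
\]
\end{itemize}

\begin{lemma}\label{wp}
Assume (C1) and (C2). There are $d_0>0$ and $\kappa_0<1$ with the following property. If $\vartheta$ and $\tilde\vartheta$ agree on $(-\infty,\tau]$ and $0\le\tau<\tau'\le\min\{\tau+d_0,\ell\}$, then $\cN\vartheta=\cN\tilde\vartheta$ on $[0,\tau]$ and
\[
\Big\|\sup_{[0,\tau']}\|\cN\vartheta-\cN\tilde\vartheta\|\Big\|_2\le\kappa_0\Big\|\sup_{[0,\tau']}\|\vartheta-\tilde\vartheta\|\Big\|_2 .
\]
A mild solution exists if and only if $u$ is admissible, and it is unique.
\end{lemma}
\begin{proof}
By (A1), (A2), (C1) and Lemmas \ref{kernel} and \ref{conv}, $\cN\vartheta\in\cZ$ and $(\cN\vartheta)(0)=\varphi(0)$. Together with (C2), the same facts give the estimate with the constant $\kappa+C(\tau'-\tau)^{\gamma-1/2}$ when $\tau'-\tau\le d$. We choose $d_0$ accordingly. If $u$ is admissible, the contraction principle on successive intervals of length at most $d_0$ gives a unique solution. Conversely, \eqref{mild} shows that $\vartheta-\cN\vartheta$ is the required version of $\cL u$.
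\end{proof}

\begin{lemma}\label{approx}
Let $r<1$ and $M_0>0$. Suppose that for every unit vector $x$ and every $\tau\in(0,\ell)$ there is a deterministic admissible $v$, vanishing on $[0,\tau]$, with $[v]\le M_0$ and $\|(\cL v)(\ell)-x\|\le r$. Then $(D_p)$ holds.
\end{lemma}
\begin{proof}
Apply the hypothesis, after scaling, to $x$ and then to the successive errors. The $n$th control has norm at most $M_0r^{n-1}\|x\|$. The sum of these controls gives $(D_p)$ with $M=M_0/(1-r)$.
\end{proof}

In the next two lemmas we assume $(D_p)$. We put $m=M$ if $p=1$, and let $m$ be \emph{any} positive number if $p>1$. The segment from $0$ to $x$ is denoted by $[0,x]$.

\begin{lemma}\label{straight}
For $x\in X$, $\tau\in(0,\ell)$ and $\delta\in(0,1)$, there is a deterministic admissible $v$, vanishing on $[0,\tau]$, such that
\[
(\cL v)(\ell)=x,\qquad \|v\|_{L^p}\le m\|x\|,\qquad \sup_{t\in J}\dist\big((\cL v)(t),[0,x]\big)\le\delta\|x\| .
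\]
\end{lemma}
\begin{proof}
Let $\|x\|=1$, fix an integer $N$, and put $\tau_1=\tau$. Given $\tau_j$, take $v_j$ from $(D_p)$ for $x$ and $\tau_j$. Then choose $\tau_{j+1}\in(\tau_j,\ell)$ so that
\[
\sup_{[\tau_{j+1},\ell]}\|\cL v_j-x\|\le\frac1N,\qquad \|v_j\|_{L^p(\tau_{j+1},\ell)}\le\frac1N .
\]
Set $v=\frac1N\sum_{j=1}^Nv_j$. Then $(\cL v)(\ell)=x$ and $[v]\le M$.

Let $t\in[\tau_j,\tau_{j+1}]$ with $j\le N$. The vector $(\cL v_i)(t)$ is within $1/N$ of $x$ for $i<j$, has norm at most $M$ for $i=j$, and vanishes for $i>j$. Hence
\[
\Big\|(\cL v)(t)-\frac{j-1}Nx\Big\|\le\frac{M+1}N .
\]
For $t\ge\tau_{N+1}$ we have $\|(\cL v)(t)-x\|\le1/N$. Since the intervals $(\tau_j,\tau_{j+1})$ are disjoint, we also have $\|v\|_{L^p}\le MN^{1/p-1}+1/N$. It remains to take $N$ large.
\end{proof}

\begin{lemma}\label{random}
Let $\tau\in(0,\ell)$ and $\delta\in(0,1)$.
\begin{itemize}
\item[(i)] For $\xi\in\cX$ there is an admissible $u$, vanishing on $[0,\tau]$, with
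\[
(\cL u)(\ell)=\xi,\qquad \|u\|_{\cU_p}\le2m\|\xi\|_2,\qquad \Big\|\sup_{t\in J}\dist\big((\cL u)(t),[0,\xi]\big)\Big\|_2\le\delta\|\xi\|_2 .
\]
\item[(ii)] For $Z\in\cZ$ there is an admissible $u$, vanishing on $[0,\tau]$, with
\[
(Z+\cL u)(\ell)=0,\qquad \|u\|_{\cU_p}\le2m\|Z\|_\cZ,\qquad \|Z+\cL u\|_\cZ\le(1+\delta)\|Z\|_\cZ .
\]
\end{itemize}
\end{lemma}
\begin{proof}
(i) Put $\delta'=\delta/5$. The finitely valued random variables that are $\Upsilon_t$-measurable for some $t<\ell$ are dense in $\cX$. So we can write $\xi=\sum_{n\ge0}\xi_n$, where $\xi_n$ is finitely valued and $\Upsilon_{\tau_n}$-measurable, $\tau\le\tau_n<\ell$, and $\sum_{n\ge1}\|\xi_n\|_2\le\delta'\|\xi\|_2$. In particular, $\sum_{n\ge0}\|\xi_n\|_2\le2\|\xi\|_2$.

On the event $\{\xi_n=x\}$, let $u_n$ be the control of Lemma \ref{straight} for $x$, $\tau_n$ and $\delta'$. It is progressively measurable because it vanishes up to time $\tau_n$. Pathwise, $\|u_n\|_{L^p}\le m\|\xi_n\|$ and $\sup_J\|\cL u_n\|\le2\|\xi_n\|$. Thus $u=\sum_nu_n$ is admissible and has the first two properties. For the third, note that
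\[
\dist\big((\cL u)(t),[0,\xi]\big)\le\delta'\|\xi_0\|+\|\xi-\xi_0\|+2\sum_{n\ge1}\|\xi_n\| .
\]
The right side has $L^2$ norm at most $5\delta'\|\xi\|_2$.

(ii) By dominated convergence there is $\tau'\in[\tau,\ell)$ such that $R_1=\sup_{t\ge\tau'}\|Z(t)-Z(\ell)\|$ satisfies $\|R_1\|_2\le\frac\delta2\|Z\|_\cZ$. Apply (i) to $-Z(\ell)$, $\tau'$ and $\delta/2$, and let $R_2$ be the supremum of the distance appearing there. For $t\le\tau'$ we have $(Z+\cL u)(t)=Z(t)$. For $t\ge\tau'$, the vector $(Z+\cL u)(t)$ is within $R_1+R_2$ of the segment $[0,Z(\ell)]$. Therefore $\sup_J\|Z+\cL u\|\le\sup_J\|Z\|+R_1+R_2$, which proves (ii).
\end{proof}

\begin{theorem}\label{main}
Let $\frac12<\gamma\le1$ and $1\le p<\infty$, and assume (C1) and (C2).
\begin{itemize}
\item[(i)] If $(D_p)$ holds, then \eqref{sys} is $L^p$-controllable. More precisely, there is $c>0$ such that, for every initial datum and every $\tau\in(0,\ell)$, each $\xi\in\cX$ is reached by a control $u$ with
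\[
u=0\ \text{ on }[0,\tau],\qquad \|u\|_{\cU_p}\le c\,\|\xi-\vartheta^0(\ell)\|_2 .
\]
Here $\vartheta^0$ is the uncontrolled solution. If $p>1$, then $c$ can be any positive number.
\item[(ii)] If $(D_p)$ fails and (C3) holds, then there is a dense set of targets in $\cX$, none of which is reached from any initial datum.
\end{itemize}
In particular, under (C1)--(C3), system \eqref{sys} is $L^p$-controllable if and only if $(D_p)$ holds.
\end{theorem}
\begin{proof}
Part (i) is proved in Step 1, and part (ii) in Steps 2--4.

\smallskip
\noindent{\bf Step 1:} \emph{Construction of the control.} We may increase $\tau$, so let $\ell-\tau\le d_0$. Choose $\delta\in(0,1)$ with $\kappa_1=(1+\delta)\kappa_0<1$, and put $e=\|\xi-\vartheta^0(\ell)\|_2$. Let $u^1$ be given by Lemma \ref{random}(i) for the target $\xi-\vartheta^0(\ell)$. Since $\cN\vartheta^0=\vartheta^0$, the process $\vartheta^1=\cN\vartheta^0+\cL u^1$ satisfies $\vartheta^1(\ell)=\xi$ and $\|\vartheta^1-\vartheta^0\|_\cZ\le2e$.

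Suppose that $\vartheta^n=\cN\vartheta^{n-1}+\cL u^n$ has been constructed. Apply Lemma \ref{random}(ii) to $Z^n=\cN\vartheta^n-\cN\vartheta^{n-1}$, call the resulting control $v^n$, and set
\[
u^{n+1}=u^n+v^n,\qquad \vartheta^{n+1}=\cN\vartheta^n+\cL u^{n+1}=\vartheta^n+Z^n+\cL v^n .
\]
By induction, $\vartheta^n=\vartheta^0$ on $(-\infty,\tau]$ and $\vartheta^n(\ell)=\xi$ for all $n\ge1$. Lemma \ref{wp} now gives
\[
\|\vartheta^{n+1}-\vartheta^n\|_\cZ\le\kappa_1\|\vartheta^n-\vartheta^{n-1}\|_\cZ,\qquad \|v^n\|_{\cU_p}\le4me\,\kappa_1^{n-1}.
\]
Hence $\vartheta^n\to\vartheta$ in $\cZ$ and $u^n\to u$ in $\cU_p$, with $\vartheta(\ell)=\xi$ and $\|u\|_{\cU_p}\le6me/(1-\kappa_1)$. Moreover $\cL u^n\to\vartheta-\cN\vartheta$ in $\cZ$, while $\cL u^n\to\cL u$ in $L^2(\Omega;L^1(J;X))$. So \eqref{mild} holds. For $p>1$ the number $m$ is arbitrary, and (i) follows.

\smallskip
\noindent{\bf Step 2:} \emph{Choice of the targets.} Suppose that $(D_p)$ fails. By Lemma \ref{approx}, for each $k\ge1$ there are a unit vector $x_k$ and a time $\tau_k\in(0,\ell)$ such that no deterministic admissible $v$ satisfies
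\begin{equation}\label{bad}
v=0\ \text{ on }[0,\tau_k],\qquad [v]\le4^k,\qquad \|(\cL v)(\ell)-x_k\|\le\frac{1+\kappa}2 .
\end{equation}
This remains true when $\tau_k$ is increased. We may therefore assume that $(\tau_k)$ is strictly increasing, that $\ell-\tau_k\le d$, and that
\begin{equation}\label{fast}
(\ell-\tau_k)^{\gamma-1/2}+\rho(\ell-\tau_k)\le4^{-k}.
\end{equation}
Fix $y\in Y$ with $\langle Qy,y\rangle>0$, and let $\eta_k$ be the sign of $\langle w(\tau_{k+1})-w(\tau_k),y\rangle$. Then $E\eta_k=0$, and $\eta_k$ is independent of the $\sigma$-field $\mathcal G_k$ generated by $\Upsilon_{\tau_k}$ and the $\eta_j$ with $j>k$. Consider the targets
\[
\xi=\xi_0+\sum_{k\ge k_0}2^{-k}\eta_kx_k,\qquad k_0\ge1,\quad \xi_0\in L^2(\Omega,\Upsilon_{\tau_{k_0}};X).
\]
They form a dense subset of $\cX$. For $k\ge k_0$, the variable $\xi-2^{-k}\eta_kx_k$ is $\mathcal G_k$-measurable, so $2^kE[\eta_k\xi]=x_k$.

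\smallskip
\noindent{\bf Step 3:} \emph{Extraction of deterministic controls.} Suppose that one of these targets is reached by a pair $(\vartheta,u)$. From now on, constants may depend on this pair and on the datum, but not on $k\ge k_0$. Define
\[
v_k(s)=2^kE[\eta_ku(s)].
\]
Since $u$ is adapted, $v_k=0$ almost everywhere on $[0,\tau_k]$. By Fubini's theorem, $v_k$ is admissible with $\cL v_k=2^kE[\eta_k(\vartheta-\cN\vartheta)]$. Minkowski's inequality gives $[v_k]\le C2^k$.

In $(\cN\vartheta)(\ell)$, the term $\zeta(\ell)$ and the integrals over $[0,\tau_k]$ are $\Upsilon_{\tau_k}$-measurable, hence independent of $\eta_k$. The integrals over $[\tau_k,\ell]$ have $L^2$ norm at most $C(\ell-\tau_k)^{\gamma-1/2}$. By \eqref{fast},
\begin{equation}\label{almost}
\|(\cL v_k)(\ell)-x_k\|\le2^k\big\|E[\eta_kf(\ell,\vartheta_\ell)]\big\|+C2^{-k}.
\end{equation}

\smallskip
\noindent{\bf Step 4:} \emph{The neutral term.} Let $\bar\vartheta$ and $\hat\vartheta$ be the random paths that equal $\vartheta$ on $(-\infty,\tau_k]$, are affine on $[\tau_k,\ell]$, and end at $\xi$ and at $\xi-2^{-k}\eta_kx_k$, respectively. The path $\hat\vartheta$ is $\mathcal G_k$-measurable, so $E[\eta_kf(\ell,\hat\vartheta_\ell)]=0$. By (C2) and (C3),
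\[
\|f(\ell,\bar\vartheta_\ell)-f(\ell,\hat\vartheta_\ell)\|\le\kappa2^{-k},\qquad
\|f(\ell,\vartheta_\ell)-f(\ell,\bar\vartheta_\ell)\|\le2\rho(\ell-\tau_k)\sup_J\|\vartheta\| .
\]
With \eqref{fast} and \eqref{almost}, this gives $\|(\cL v_k)(\ell)-x_k\|\le\kappa+C2^{-k}$. Thus $v_k$ satisfies \eqref{bad} for large $k$, a contradiction.
\end{proof}

We next test $(D_p)$ by means of $A=A(\ell)$ and $B$. For a sequence $\psi=(\psi_n)_{n\ge0}$ in $D(A^*)$, put
\[
a_n=2^{-n\gamma}\|A^*\psi_n\|,\qquad b_n=2^{n(1/p-\gamma)}\|B^*\psi_n\|,\qquad
\Lambda_p(\psi)=\lim_{N\to\infty}\big\|(b_n)_{n\ge N}\big\|_{l^q}.
\]
Thus $\Lambda_1(\psi)=\limsup b_n$. For $p>1$, $\Lambda_p(\psi)$ is $0$ or $\infty$ according as $\sum b_n^q$ converges or diverges. Consider the inequality
\begin{equation}\label{test}
\big\|\lim_n\psi_n\big\|\le M_1\Lambda_p(\psi).
\end{equation}

\begin{theorem}\label{hautus}
Assume $\gamma+\beta>1/p$. (This is automatic if $\beta\ge\frac12$ or $p\gamma\ge1$.)
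\begin{itemize}
\item[(i)] If, for some $M_1>0$, \eqref{test} holds for all convergent sequences with $a_n\to0$, then $(D_p)$ holds.
\item[(ii)] If $(D_p)$ holds, then, for some $M_1>0$, \eqref{test} holds for all sequences with $\sum_n\big(a_n+\|\psi_{n+1}-\psi_n\|\big)<\infty$.
\end{itemize}
\end{theorem}
\begin{proof}
Write $I_j=(2^{-j},2^{1-j})$ for $j\in\mathbb Z$.

\smallskip
\noindent{\bf Step 1:} \emph{Proof of (i).} Let $c_p=\sum_{i\in\mathbb Z}2^{i/p}e^{-2^i}<\infty$. Fix a unit vector $x$ and $\tau\in(0,\ell)$. By Lemma \ref{approx}, it suffices to show that the following convex subsets of $C(J;X)$ intersect:
\begin{align*}
\mathcal A&=\{\cL v:\ v\in L^\infty(J;U),\ v=0\text{ on }[0,\tau],\ \|v\|_{L^p}\le c_pM_1\},\\
\mathcal C&=\{z:\ \textstyle\sup_J\|z\|<2,\ \|z(\ell)-x\|<\frac12\}.
\end{align*}
Suppose they do not. The set $\mathcal C$ is open, and the dual of $C(J;X)$ is the space of $X$-valued Borel measures of bounded variation. So there is such a measure $\nu\ne0$ with $\sup_{\mathcal A}\int\langle z,d\nu\rangle\le\inf_{\mathcal C}\int\langle z,d\nu\rangle$. Put
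\[
y=\nu(\{\ell\}),\qquad \psi_\nu(s)=\int_{(s,\ell]}K(t,s)^*\nu(dt),\qquad F(r)=\|B^*\psi_\nu(\ell-r)\|\,\mathbf 1_{(0,\ell-\tau)}(r).
\]
By Fubini's theorem, the supremum over $\mathcal A$ equals $c_pM_1\|F\|_{L^q}$. The set $\mathcal C$ contains $(t/\ell)^jx+z_1(t)$ whenever $\sup_J\|z_1\|<\frac12$. Letting $j\to\infty$ and optimizing over $z_1$, we obtain
\begin{equation}\label{sep}
c_pM_1\|F\|_{L^q}\le\langle x,y\rangle-\tfrac12\|\nu\|<\|y\| .
\end{equation}

For $\lambda=2^n$, define
\[
y_n=\int_Je^{-\lambda(\ell-t)}\nu(dt),\qquad \psi_n=\lambda^\gamma(\lambda^\gamma+A^*)^{-1}y_n .
\]
Then $y_n\to y$, $\psi_n\to y$ and $a_n=\|y_n-\psi_n\|\to0$. The Laplace transform of $\varPsi$ gives
\[
\lambda^{-\gamma}\psi_n=\int_J\Big(\int_{-\infty}^te^{-\lambda(\ell-s)}\varPsi(t-s)^*ds\Big)\nu(dt).
\]
Replace $\varPsi(t-s)$ by $K(t,s)$ for $s>\tau$ and by $0$ for $s\le\tau$. By \eqref{k2} and the bound on $\varPsi$, the error in the inner integral is at most
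\[
C_\tau\int_{-\infty}^te^{-\lambda(\ell-s)}(\ell-s)^\beta(t-s)^{\gamma-1}ds\le C_\tau'\lambda^{-\gamma-\beta}.
\]
Hence, by H\"older's inequality on each $I_j$,
\[
b_n\le\lambda^{1/p}\!\int_0^\infty\! e^{-\lambda r}F(r)\,dr+O(\lambda^{1/p-\gamma-\beta})
\le\sum_{j\in\mathbb Z}2^{(n-j)/p}e^{-2^{n-j}}\|F\|_{L^q(I_j)}+O(\lambda^{1/p-\gamma-\beta}).
\]
The last term decays geometrically in $n$. Young's inequality for sequences gives $\Lambda_p(\psi)\le c_p\|F\|_{L^q}$, so \eqref{test} contradicts \eqref{sep}.

\smallskip
\noindent{\bf Step 2:} \emph{Freezing the operator for (ii).} Let $\psi$ be as in (ii), with limit $y\ne0$. Take $v$ from $(D_p)$ for $x=y/\|y\|$ and $\tau=\ell-\epsilon$. Put $z=\cL v$ and $\bar z(t)=\int_0^t\varPsi(t-s)Bv(s)\,ds$, and extend all three functions by zero to $t<0$. For $R>0$ and $s<\ell$,
\[
\frac1R\int_{\max\{s,\ell-R\}}^\ell(t-s)^{\gamma-1}dt\le C(\ell-s)^{\gamma-1},
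\]
as one sees by treating the cases $\ell-s\le2R$ and $\ell-s>2R$ separately. So \eqref{k2} and H\"older's inequality give, for all $R>0$,
\[
\frac1R\int_{\ell-R}^\ell\|z-\bar z\|\,dt\le C\int_\tau^\ell(\ell-s)^{\gamma+\beta-1}\|v(s)\|\,ds\le CM\epsilon^{\gamma+\beta-1/p}=:\delta .
\]
Take $\epsilon$ so small that $\delta\le M$. Then every average of $\|\bar z\|$ over an interval $(\ell-R,\ell)$ is at most $2M$. The vectors $z_n=2^n\int_{\ell-2^{-n}}^\ell\bar z\,dt$ satisfy
\begin{equation}\label{zn}
\|z_n\|\le2M,\qquad \|z_n\|\le2^n\epsilon M+\delta,\qquad \limsup_n\|z_n-x\|\le\delta .
\end{equation}

\smallskip
\noindent{\bf Step 3:} \emph{Summation over the scales.} The identity
\[
(\lambda^\gamma+A^*)^{-1}\psi_n=\lambda^{-\gamma}\big[\psi_n-(\lambda^\gamma+A^*)^{-1}A^*\psi_n\big]
\]
and uniqueness of Laplace transforms show that $\langle\bar z,\psi_n\rangle=I^\gamma\big[\langle v,B^*\psi_n\rangle-\langle\bar z,A^*\psi_n\rangle\big]$ almost everywhere. Averaging, we get
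\begin{equation}\label{incr}
\langle z_{n+1}-z_n,\psi_n\rangle=2^{n(1-\gamma)}\int_0^\infty\phi(2^nr)\big[\langle v(\ell-r),B^*\psi_n\rangle-\langle\bar z(\ell-r),A^*\psi_n\rangle\big]dr,
\end{equation}
where
\[
\phi(r)=\frac{r^\gamma-2(r-\frac12)_+^\gamma+(r-1)_+^\gamma}{\Gamma(1+\gamma)} .
\]
The function $\phi$ is $O(r^{\gamma-2})$ at infinity, and it vanishes for $r\ge1$ if $\gamma=1$. Hence $|\phi(r)|\le C\min\{r^\gamma,r^{-1-c}\}$ for some $c>0$.

In particular, $|\phi|$ has a nonincreasing integrable majorant. By the bound on the averages of $\|\bar z\|$, the term with $A^*$ in \eqref{incr} is at most $CMa_n$ in absolute value. By H\"older's inequality, the term with $B^*$ is at most
\[
Cb_n\sum_{j\in\mathbb Z}\omega_{n-j}\|v(\ell-\cdot)\|_{L^p(I_j)},\qquad \omega_i=2^{i/q}\min\{2^{i\gamma},2^{-i(1+c)}\}.
\]
Since $\sum_i\omega_i<\infty$, the sum of these terms over $n\ge N$ is at most $CM\|(b_n)_{n\ge N}\|_{l^q}$. Now sum \eqref{incr} by parts from $N$ to $N'$ and use $\|z_n\|\le2M$. This gives
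\[
\langle z_{N'+1},\psi_{N'}\rangle\le\|z_N\|\|\psi_N\|+CM\Big[\sum_{n\ge N}\big(a_n+\|\psi_{n+1}-\psi_n\|\big)+\|(b_n)_{n\ge N}\|_{l^q}\Big],
\]
with $C$ independent of $\epsilon,N,N'$ and $\psi$. Let $N'\to\infty$, then $\epsilon\to0$, and then $N\to\infty$. By \eqref{zn}, we obtain $\|y\|\le CM\Lambda_p(\psi)$.
\end{proof}

\begin{corollary}\label{cor}
Let $\frac12<\gamma\le1$ and assume (C1)--(C3).
\begin{itemize}
\item[(i)] If $p\gamma>1$, then \eqref{sys} is not $L^p$-controllable, whatever $B$ is.
\item[(ii)] If $\gamma=p=1$, then \eqref{sys} is $L^1$-controllable if and only if $B$ is onto.
\item[(iii)] If $\gamma<1$, $p\gamma\le1$ and $B$ has dense range, then \eqref{sys} is $L^p$-controllable.
\item[(iv)] If $\gamma+\beta>1/p$ and $\ker B^*\cap D(A^*)\ne\{0\}$, then \eqref{sys} is not $L^p$-controllable.
\end{itemize}
The positive statements do not need (C3).
\end{corollary}
\begin{proof}
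By Theorem \ref{main}, we only have to decide $(D_p)$. Apply Theorem \ref{hautus}(ii) to a constant sequence $\psi_n=y\in D(A^*)\setminus\{0\}$. If $p\gamma>1$ or $B^*y=0$, then $\Lambda_p(\psi)=0$. This proves (i) and (iv). If $\gamma=p=1$, then $(D_1)$ implies $\|y\|\le M_1\|B^*y\|$ on the dense set $D(A^*)$, so $B$ is onto.

For the positive statements it suffices to take $p=1/\gamma$. Let $\|x\|=1$ and choose $e\in U$ with $\|Be-x\|\le\frac14$. If $B$ is onto, we can also have $\|e\|\le C$. By \eqref{k4}, after increasing $\tau$,
\[
\|\Gamma(\gamma)(\ell-s)^{1-\gamma}K(\ell,s)Be-Be\|\le\tfrac14\qquad(\tau<s<\ell).
\]
Let $v=\chi e$, where
\[
\chi(s)=c_R\min\{(\ell-s)^{-\gamma},R\}\,\mathbf 1_{(\tau,\ell]}(s)
\]
and $c_R$ is fixed by $(I^\gamma\chi)(\ell)=1$. Then $\|(\cL v)(\ell)-x\|\le\frac12$. Since $\chi$ is nonnegative and nondecreasing, so is $I^\gamma\chi$. Therefore
\begin{equation}\label{star}
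|v|_*:=\sup_{t\in J}\int_0^t(t-s)^{\gamma-1}\|Bv(s)\|\,ds\le\tfrac54\Gamma(\gamma),
\end{equation}
and $\sup_J\|\cL v\|\le C$ by \eqref{k1}.

If $\gamma=1$, then $\|v\|_{L^1}=\|e\|\le C$. If $\gamma<1$, then $c_R$ is of order $1/\log R$ as $R\to\infty$, and $\|\chi\|_{L^{1/\gamma}}$ is of order $(\log R)^{\gamma-1}$. So $\|v\|_{L^{1/\gamma}}\le1$ for large $R$. In both cases Lemma \ref{approx} gives $(D_p)$.
\end{proof}

\begin{remark}
In the positive cases of Corollary \ref{cor}, the control can be chosen so that, almost surely, the control integral converges absolutely and \eqref{mild} holds for \emph{every} $t\in J$. Indeed, Lemmas \ref{approx}--\ref{random} and Step 1 of Theorem \ref{main} only form averages and series of scaled copies of the bounded controls in \eqref{star}. In each series, the $L^2$ norms of the corresponding targets are summable. So the final control is, almost surely, a limit of bounded controls in $|\cdot|_*$, and the claim follows from \eqref{k1}.
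\end{remark}

\begin{remark}\label{void}
Take $f=g=h=0$, zero initial datum and $p=2$ in Corollary \ref{cor}(i). Since $2\gamma>1$, the map $u\mapsto(\cL u)(\ell)$ from $\cU_2$ to $\cX$ is never onto. Thus, for $\frac12<\gamma\le1$ and adapted controls, hypothesis (C2) of \cite{KRA}, which asks this map to be invertible, cannot be satisfied. Under our (C1)--(C3), the conclusion of \cite[Theorem 3.2]{KRA} fails as well.
\end{remark}

\section{\textbf{Application}}
Let $\frac12<\gamma<1$ and $d>0$, and let $w$ be a scalar Brownian motion. Write $z(x,t)=\vartheta(x,t)-\hat f(t,\vartheta(x,t-d))$. For $x\in(0,\pi)$ and $t\in J$, consider
\begin{equation}\label{heat}
\left\{\begin{aligned}
&{}^CD_t^\gamma z=\sigma(x,t)\,\partial_x^2z+m(x)u(x,t)+\hat g\Big(t,\vartheta(x,t),\int_{-\infty}^0e^{2s}\vartheta(x,t+s)\,ds\Big)\\
&\hspace{2cm}+\hat h(t,\vartheta(x,t))\frac{dw}{dt},\\
&z(0,t)=z(\pi,t)=0,\qquad \vartheta_0=\varphi .
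\end{aligned}\right.
\end{equation}
The coefficient $\sigma$ is continuous and positive on $[0,\pi]\times J$, and H\"older continuous in $t$ with exponent $\beta\ge\frac12$, uniformly in $x$. The real functions $\hat f,\hat g,\hat h$ are continuous, and Lipschitz in the state variables uniformly in $t$, with arbitrary constants. Finally, $m\in L^\infty(0,\pi)$.

Take $X=U=L^2(0,\pi)$, $Bu=mu$ and $A(t)=-\sigma(\cdot,t)\partial_x^2$ on $D=H^2\cap H_0^1$. The operator $A(t)$ is self-adjoint and uniformly positive in $L^2(dx/\sigma(x,t))$, which gives (B1). The H\"older condition gives (B2). Let $\wp$ consist of the continuous functions $\phi:(-\infty,0]\to X$ with $e^s\phi(s)\to0$ as $s\to-\infty$, normed by $\sup e^s\|\phi(s)\|$. Then (A1), (A2) and (C1)--(C3) hold, with $\kappa=0$. With $\sigma_\ell=\sigma(\cdot,\ell)$, we have $A^*\psi=-(\sigma_\ell\psi)''$ on $D(A^*)=\{\psi:\sigma_\ell\psi\in D\}$.

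For $\alpha>0$ and an integer $k_0\ge1$ with $\sum_{k\ge k_0}2^{1-k\alpha}<\pi$, define
\[
\omega=\bigcup_{k\ge k_0}\omega_k,\qquad \omega_k=\big\{x\in(0,\pi):\dist(x,2^{-k}\pi\mathbb Z)<2^{-k(1+\alpha)}\big\}.
\]
Since $|\omega_k|=2^{1-k\alpha}$, we have $|\omega|<\pi$, and $|\omega|$ is arbitrarily small for large $k_0$.

\begin{theorem}\label{app}
Under the assumptions of this section, the following hold.
\begin{itemize}
\item[(i)] If $m\ne0$ almost everywhere, then \eqref{heat} is $L^p$-controllable if and only if $p\le1/\gamma$.
\item[(ii)] If $m=\mathbf 1_\omega$, then \eqref{heat} is $L^p$-controllable if and only if $p\le\dfrac4{\gamma(4+\alpha)}$.
\end{itemize}
\end{theorem}
\begin{proof}
In (i), $B$ has dense range and Corollary \ref{cor} applies. The condition in (ii) is equivalent to $1/p-\gamma\ge\gamma\alpha/4$. We use Theorems \ref{main} and \ref{hautus}.

\smallskip
\noindent{\bf Step 1:} \emph{Sufficiency.} Let $\chi\in D$ and $k\ge k_0$. Divide $(0,\pi)$ into cells $I$ of length $L=2^{-k}\pi$. For $x,x'\in I$ we have $|\chi(x)|^2\le2|\chi(x')|^2+2L\int_I|\chi'|^2$. Average over $x'\in\omega_k\cap I$, integrate over $x\in I$, and sum over the cells. Since $\|\chi'\|^2\le\|\chi\|\|\chi''\|$, we get
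\[
\|\chi\|^2\le\pi2^{k\alpha}\|\mathbf 1_\omega\chi\|^2+2\pi^24^{-k}\|\chi\|\|\chi''\| .
\]
Take $\chi=\sigma_\ell\psi_n$ and $k=\lceil n\gamma/2\rceil$, with $n$ large. If $1/p-\gamma\ge\gamma\alpha/4$, this yields $\|\psi_n\|^2\le Cb_n^2+Ca_n\|\psi_n\|$. For a convergent sequence with $a_n\to0$, it follows that $\|\lim\psi_n\|\le C\limsup b_n\le C\Lambda_p(\psi)$. So $(D_p)$ holds.

\smallskip
\noindent{\bf Step 2:} \emph{Necessity.} Suppose that $1/p-\gamma<\gamma\alpha/4$. Choose $\varepsilon\in(0,\alpha)$ with $1/p-\gamma<\gamma\alpha/(4+8\varepsilon)$. Let $\theta:[0,\infty)\to[0,1]$ be smooth, equal to $0$ on $[0,1]$ and equal to $1$ on $[\frac32,\infty)$. The function
\[
\theta_k(x)=\theta\big(2^{k(1+\varepsilon)}\dist(x,2^{-k}\pi\mathbb Z)\big)
\]
is smooth and vanishes on $\omega_k$. It differs from $1$ on a set of measure at most $3\cdot2^{-k\varepsilon}$.

Choose $k_1\ge k_0$ with $\sum_{k>k_1}3\cdot2^{-k\varepsilon}<(\pi-|\omega|)/2$. The set $\omega_{k_0}\cup\dots\cup\omega_{k_1}$ is a finite union of intervals. So there is $\chi_{k_1}\in C_c^\infty(0,\pi)$, with values in $[0,1]$, that vanishes on this set and equals $1$ on a set of measure greater than $(\pi-|\omega|)/2$. Put $\chi_k=\chi_{k-1}\theta_k$ for $k>k_1$. These functions decrease to a limit that equals $1$ on a set of positive measure, and
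\[
\|\chi_{k+1}-\chi_k\|\le C2^{-k\varepsilon/2},\qquad \|\chi_k''\|\le C4^{k(1+\varepsilon)},\qquad \|\mathbf 1_\omega\chi_k\|\le C2^{-k\alpha/2}.
\]
The second bound comes from the product rule. The third holds because $\chi_k$ vanishes on $\omega_j$ for $k_0\le j\le k$.

Set $\psi_n=\chi_{k(n)}/\sigma_\ell$ with $k(n)=k_1+\lfloor n\gamma/(2+4\varepsilon)\rfloor$. Then $\sum\|\psi_{n+1}-\psi_n\|<\infty$, $\lim\psi_n\ne0$, and
\[
a_n\le C2^{-n\gamma\varepsilon/(1+2\varepsilon)},\qquad b_n\le C2^{n\left(1/p-\gamma-\gamma\alpha/(4+8\varepsilon)\right)}.
\]
Thus $\sum a_n<\infty$ and $\Lambda_p(\psi)=0$. By Theorem \ref{hautus}(ii), $(D_p)$ fails.
\end{proof}

For $\alpha\le4(1-\gamma)/\gamma$, every random target is therefore reached by $L^1$ controls acting on a set of arbitrarily small measure. In particular, dense range of $B$ is not necessary when $\gamma<1$.

\section{\textbf{Conclusion}}
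For $\frac12<\gamma\le1$ and under (C1)--(C3), exact controllability of \eqref{sys} with $L^p$ controls is equivalent to the deterministic linear condition $(D_p)$. It therefore does not depend on the drift, the noise or the delay. No exponent above $1/\gamma$ is possible, and for $\gamma<1$ this exponent is attained by every control operator with dense range. The two tests of Theorem \ref{hautus} give the same threshold in Section 4, but we do not claim that they are equivalent in general. As in \cite{KRA}, only the value at time $\ell$ is prescribed. Keeping a fractional system at rest afterwards is a different problem, for which L\"u and Zuazua \cite{LZ} proved a negative result.

\end{document}
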